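# A Short Proof of Convergence and Differentiability for Pairwise Conditional Random Field Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative estimator can serve as a layer of a neural network if it converges and if its limit has a derivative that can be computed without storing the iterations. Baxter's DeepFlow paper gives a general theorem to this effect and applies it to loopy belief propagation and mean-field iteration. This paper gives a shorter, self-contained proof. The tangent line predicted by the backwards pass satisfies the fixed-point equation to first order, so the error bound for contractions shows at once that it is the true tangent. No implicit function theorem is used, and no continuity or Lipschitz estimate for the fixed point is needed beforehand. All four of Baxter's constraints on the regularisation are then recovered from one inequality for the softmax function.

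## I. Introduction

A pairwise conditional random field (CRF) describes a random labelling $u$ of the nodes of a graph by

$$P[u\mid\psi]\propto\exp\Big(\sum_x\psi_{u(x)}(x)-\sum_{xy}d_{xy}\big(u(x),u(y)\big)\Big),$$

where the *bias terms* favour particular labels and the *regularisation terms* penalise disagreement across edges. Its marginals are usually estimated by iterating a map $q\mapsto f(q,\psi)$. When a network supplies the parameters $\psi$, one can differentiate through a fixed number of iterations [1], but the memory required grows with that number.

Baxter [2] differentiates the limit instead. His main result has two parts. The first, Theorem II.1, is the contraction criterion used by Mooij and Kappen [3], [4]. The second, Theorem II.2, says that local linear convergence makes the fixed point differentiable, with a derivative determined by $\psi$ and the fixed point alone. The argument in [2] follows the derivatives of the finite iterates. It needs two repairs: the error recursion omits the term $B_{[\infty]}\epsilon_{C_{[n-1]}}$, and convergence of derivatives at one parameter value does not itself make the limit differentiable.

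Complete proofs are available from the theory of contractions with parameters. The usual one shows in turn that the fixed point is continuous, locally Lipschitz and differentiable [5]. Arora, Browne and Daners [6] give a short proof using Carathéodory's slope functions, which reduce differentiability to questions of continuity. One could also quote the implicit function theorem, but that theorem contains the difficulty. The convergence of the derivatives of the iterates goes back to Gilbert [7], and the backwards pass at a fixed point was analysed by Christianson [8].

### A. Contributions

The usual proof expands $f$ at the unknown perturbed fixed point, so it must first control how that point moves. We expand $f$ only along a known straight line, the tangent predictor of numerical continuation [9]. Differentiability then takes one substitution into the inequality that already proves convergence. We keep the numbering of the two theorems in [2] and drop the assumption of bounded derivatives.

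We then treat the two estimators. One softmax inequality replaces the four separate maximisations in [2]. It gives one constraint for each algorithm, covering both of the constraints that [2] gives for it.

## II. Convergence and Differentiability of Marginal Estimators

The graph is finite, and $\mathcal N(x)$ denotes the neighbours of $x$. Each node takes a label in a finite set $\mathcal L$, the leaves of a label hierarchy. For any label $P$ in the hierarchy, let $\chi_P\in\{0,1\}^{\mathcal L}$ indicate the leaves at or below $P$. The parameters are bias vectors $\psi(x)\in\mathbb R^{\mathcal L}$ and edge weights $\psi_P(xy)\ge0$, and

$$d_{xy}(i,j)=\sum_P\psi_P(xy)\,|\chi_P(i)-\chi_P(j)|,\qquad \Delta_{xy}=\max_{i,j}d_{xy}(i,j).\tag{1}$$

Each $d_{xy}$ satisfies the triangle inequality. Binary and Potts models are special cases.

The first two theorems do not depend on this model. In them, $Q$ and $\Psi$ are finite-dimensional real vector spaces with arbitrary norms, and matrices carry the induced norms. The Euclidean norm gives the spectral norm named in [2]. (The spectral *radius* cannot be used in its place; see Appendix B.)

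**Theorem II.1.** *Let $K\subseteq Q$ be non-empty, closed and convex. Let $f:K\to K$ be $C^1$ with $|Df|\le b<1$ on $K$. Then $f$ has a unique fixed point $q_\infty$, every sequence $q_{n+1}=f(q_n)$ in $K$ satisfies $|q_{n+1}-q_\infty|\le b|q_n-q_\infty|$, and*

$$|p-q_\infty|\le\frac{|f(p)-p|}{1-b}\qquad\text{for all }p\in K.\tag{2}$$

*Proof* (Palais [10]): By the mean value inequality, $f$ is $b$-Lipschitz. The triangle inequality through $f(p)$ and $f(p')$ therefore gives

$$(1-b)|p-p'|\le|f(p)-p|+|f(p')-p'|.$$

Since $|f(q_n)-q_n|\le b^n|q_1-q_0|$, the sequence $q_n$ is Cauchy, and its limit $q_\infty\in K$ is fixed. Taking $p'=q_\infty$ gives (2), and hence uniqueness. The rate follows from the Lipschitz bound. ∎

In the next theorem, (3) is local linear convergence in the sense used in the proof in [2]. It is assumed at one parameter value only.

**Theorem II.2.** *Let $f$ be a $C^1$ map from an open subset of $Q\times\Psi$ containing $(q_*,\psi_0)$ into $Q$. Suppose that, for some $0\le b<1$,*

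$$|f(q,\psi_0)-q_*|\le b\,|q-q_*|\qquad\text{for all $q$ in a neighbourhood of }q_*.\tag{3}$$

*Put $A=D_\psi f(q_*,\psi_0)$ and $B=D_qf(q_*,\psi_0)$. Then the series $C=\sum_{k\ge0}B^kA$ converges, and:*

*(a) There is a closed ball $K$ about $q_*$ such that, for all $\psi$ near $\psi_0$, iterating $f(\cdot,\psi)$ on $K$ converges linearly to a unique fixed point $q_\infty(\psi)\in K$. This fixed point is differentiable at $\psi_0$, with derivative $C$.*

*(b) Let $q_{n+1}(\psi)=f(q_n(\psi),\psi)$, where $q_0$ is differentiable at $\psi_0$. If $q_n(\psi_0)\to q_*$, then $Dq_n(\psi_0)\to C$.*

*Proof:* By (3), $q_*$ is fixed. Putting $q=q_*+tv$ in (3) and letting $t\to0$ gives $|B|\le b$. So the series converges, and $C=A+BC$.

Fix $c\in(b,1)$. By continuity, there is a closed ball $K$ of radius $r>0$ about $q_*$ such that, for all $\psi$ near $\psi_0$,

$$|D_qf(\cdot,\psi)|\le c\ \text{ on }K\qquad\text{and}\qquad|f(q_*,\psi)-q_*|\le(1-c)r.$$

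Thus $f(\cdot,\psi)$ maps $K$ into itself, and Theorem II.1 supplies $q_\infty(\psi)$. For small $h$, the point $p=q_*+Ch$ lies in $K$ and is almost fixed:

$$f(p,\psi_0+h)=q_*+BCh+Ah+o(|h|)=p+o(|h|).\tag{4}$$

By (2), with $c$ in place of $b$, we get $q_\infty(\psi_0+h)=q_*+Ch+o(|h|)$. This proves (a).

For (b), let $J_n=Dq_n(\psi_0)$, and let $A_n\to A$ and $B_n\to B$ be the partial derivatives of $f$ at $(q_n(\psi_0),\psi_0)$. The chain rule gives

$$J_{n+1}-C=B_n(J_n-C)+(A_n+B_nC-C),$$

and the last bracket tends to zero. So for each $\varepsilon>0$ we eventually have $|J_{n+1}-C|-\varepsilon\le c\,(|J_n-C|-\varepsilon)$. Hence $\limsup|J_n-C|\le\varepsilon$. ∎

This completes the proof of the main result, since $C=(I-B)^{-1}A$ depends only on $\psi_0$ and $q_*$. Given a loss gradient $g$, the backwards pass iterates $w\leftarrow g+B^{\mathsf T}w$ and returns $A^{\mathsf T}w$, which tends to $C^{\mathsf T}g$ [8]. Its memory use does not depend on the number of iterations.

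The proof also covers the weaker form of linear convergence in which $|q_n-q_*|\le Mb^n|q_0-q_*|$ for all $q_0$ near $q_*$, with $0<b<1$. Differentiating at $q_*$ gives $|B^n|\le Mb^n$. Hence $B$ has norm at most $b$ with respect to $|v|'=\sup_{n\ge0}b^{-n}|B^nv|$, and the rest of the proof is unchanged.

We now prepare the two applications. Write $\sigma$ for softmax and $\operatorname{osc}v=\max_jv_j-\min_jv_j$. The only estimate needed is

$$\big|(\sigma(a)-\sigma(a'))\cdot v\big|\le\tanh\Big(\frac{\operatorname{osc}(a-a')}4\Big)\operatorname{osc}v\qquad(a,a',v\in\mathbb R^{\mathcal L}).\tag{5}$$

This is the sharp total variation bound of Cohen and Fausti [11, Theorem 5.1]. Appendix A proves it in a few lines.

Following [3], [12], we measure perturbations by their oscillations. For each estimator we will find a seminorm $N$ and constants $\beta<1$ and $\kappa$ such that, for all $q$ and $v$, the Jacobian $B=D_qf(q,\psi)$ satisfies

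$$N(Bv)\le\beta N(v),\qquad|Bv|_\infty\le\kappa N(v).\tag{6}$$

This is enough. Choose $\eta>0$ with $b=\beta+\eta\kappa<1$. Then $|B|\le b$ for the norm $N(v)+\eta|v|_\infty$, so Theorem II.1 applies with $K=Q$. Its conclusion gives (3), so Theorem II.2 applies too. The marginal estimates are smooth functions of $(q,\psi)$, so they also converge and are differentiable.

### A. Parallel Loopy Belief Propagation

The state consists of one logarithmic message $q_{y\to x}\in\mathbb R^{\mathcal L}$ per directed edge. The normalised update of [2] is

$$f(q,\psi)_{y\to x}(i)=\ln\sum_j\sigma(a)_j\,e^{-d_{xy}(i,j)},\qquad a=\psi(y)+\sum_{z\in\mathcal N(y)\setminus\{x\}}q_{z\to y}.$$

**Theorem II.3.** *This iteration converges linearly from every initialisation to a unique fixed point, at which Theorem II.2 applies, provided that*

$$\sum_{x\in\mathcal N(y)\setminus\{z\}}\tanh(\Delta_{xy}/2)<1\qquad\text{for all adjacent }y,z.\tag{7}$$

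*Proof:* Write $d_i=d_{xy}(i,\cdot)$ and $w=\sum_{z\in\mathcal N(y)\setminus\{x\}}v_{z\to y}$. Since $\sigma$ is the gradient of $a\mapsto\ln\sum_je^{a_j}$,

$$(Bv)_{y\to x}(i)=\big(\sigma(a-d_i)-\sigma(a)\big)\cdot w.$$

The triangle inequality gives $\operatorname{osc}(d_i-d_k)\le2\Delta_{xy}$. Subtracting the entries for $i$ and $k$ and applying (5) yields

$$\operatorname{osc}\,(Bv)_{y\to x}\le\tanh(\Delta_{xy}/2)\sum_{z\in\mathcal N(y)\setminus\{x\}}\operatorname{osc}v_{z\to y}.$$

Let $N(v)=\sum_{z\to y}\operatorname{osc}v_{z\to y}$. Summing over directed edges gives the first part of (6), with $\beta$ the largest sum in (7). By (5), each entry $(Bv)_{y\to x}(i)$ has modulus at most $\operatorname{osc}w\le N(v)$, so we may take $\kappa=1$. ∎

Constraint (7) is the condition of [3], [12] for these potentials, and $\tanh(\Delta_{xy}/2)$ is Birkhoff's contraction coefficient [13]. It covers both constraints in [2]:

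- The binary constraint is exactly (7), because $(1-e^{-\Delta})/(1+e^{-\Delta})=\tanh(\Delta/2)$.
- The multi-label constraint is $\Delta_{xy}<2\ln\frac{2n-1}{2n-3}$ for each edge at a node $y$ of degree $n\ge2$. Equivalently, $2(n-1)\tanh(\Delta_{xy}/4)<1$. Since $\tanh2t\le2\tanh t$ for $t\ge0$, each of the $n-1$ terms in (7) is then less than $1/(n-1)$.

### B. Mean-Field Iteration

The state consists of one energy vector $q_x\in\mathbb R^{\mathcal L}$ per node, with marginal estimate $\sigma(q_x)$. The update of [2] is

$$f(q,\psi)_x(i)=\psi_i(x)+\sum_{y\in\mathcal N(x)}\sum_P\psi_P(xy)\,\chi_P(i)\big(2\chi_P\cdot\sigma(q_y)-1\big).$$

#### 1) Derivatives and constraints

**Theorem II.4.** *This iteration converges linearly from every initialisation to a unique fixed point, at which Theorem II.2 applies, provided that*

$$\sum_{y\in\mathcal N(x)}d_{xy}(i,k)<2\qquad\text{for all }x,i,k.\tag{8}$$

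*Proof:* Let $N(v)=\max_y\operatorname{osc}v_y$. We have

$$(Bv)_x(i)=2\sum_{y\in\mathcal N(x)}\sum_P\psi_P(xy)\,\chi_P(i)\,t_{y,P},\qquad t_{y,P}=\frac{d}{ds}\Big|_{s=0}\chi_P\cdot\sigma(q_y+sv_y).$$

Applying (5) to the difference quotient gives $|t_{y,P}|\le N(v)/4$. By (1),

$$|(Bv)_x(i)-(Bv)_x(k)|\le\tfrac12N(v)\sum_{y\in\mathcal N(x)}d_{xy}(i,k).$$

So (6) holds with $\beta$ equal to half the largest sum in (8) and $\kappa=\frac12\max_x\sum_{y,P}\psi_P(xy)$. ∎

To compare this with [2], put $S_{xy}(i,j)=\sum_P\psi_P(xy)\chi_P(i)\chi_P(j)$. The two alternative constraints there, each imposed for all $x$ and $i$, are

$$\sum_y\max_j\big(S_{xy}(i,i)-S_{xy}(i,j)\big)<1,\qquad\qquad\sum_y\max_{k\ne i}\sum_j\big|S_{xy}(i,j)-S_{xy}(k,j)\big|<2.$$

Each implies (8), because

$$d_{xy}(i,k)=\big(S_{xy}(i,i)-S_{xy}(i,k)\big)+\big(S_{xy}(k,k)-S_{xy}(k,i)\big).$$

For the first, add the constraints for $i$ and $k$. For the second, keep only the terms $j=i$ and $j=k$.

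Constraint (8) is strictly less restrictive than the two together. Take one edge and three leaves, give weight $3/2$ to a branch containing two of the leaves, and set all other weights to zero. Then (8) holds and both constraints above fail.

#### 2) Tightness of the constant

Baxter's two-node example shows that equality cannot be allowed in (8). Take two labels, each with edge weight $1$, and give both nodes the bias difference $t$. From a symmetric initialisation, the energy difference follows $s\mapsto t+2\tanh(s/2)$. Its fixed point satisfies $t=s-2\tanh(s/2)=s^3/12+O(s^5)$, so it is not differentiable at $t=0$. The same threshold $2$ appears in Wang's Euclidean criterion for softmax fixed points [14].

## III. Discussion

The simplification of the main theorem lies in Equation (4). The Taylor remainder there is taken at the explicit point $(q_*+Ch,\psi_0+h)$, so it is $o(|h|)$ by the definition of the derivative. A remainder taken at $(q_\infty(\psi_0+h),\psi_0+h)$ is known to be small only after the motion of the fixed point has been bounded. Avoiding it removes the continuity and Lipschitz stages of [5], and no parameter-dependent operator has to be inverted.

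The other ingredients are known. The proof of Theorem II.1 is Palais's, and part (b) of Theorem II.2 uses the standard recursion [7]. We know of no earlier proof arranged around (4), although so elementary a step may have been noticed before.

### A. Limitations

Constraints (7) and (8) are sufficient but not necessary, and they ignore the bias terms. As in [2], the weights must be finite, so hard constraints such as star-convexity are not covered.

## IV. Conclusions

For a contraction, a point that is almost fixed is close to the fixed point. Applied to the predicted tangent line, this fact proves that the fixed point is differentiable and identifies its derivative. Together with one softmax inequality, it gives the convergence and differentiability guarantees of [2] for both estimators.

## Appendix A: Supplement for Equation (5)

The argument reduces to two outcomes, as does the proof in [15]. If $v$ is constant, both sides vanish. Otherwise, shift and scale $v$ so that $\min v=0$ and $\max v=1$. Define $\alpha$ by

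$$e^{2\alpha}=\frac{\sum_je^{a_j}v_j}{\sum_je^{a_j}(1-v_j)},\qquad\text{so that}\qquad\sigma(a)\cdot v=\frac{1+\tanh\alpha}2,$$

and define $\alpha'$ from $a'$ in the same way. Passing from $a'$ to $a$ multiplies each of the two sums by a factor between $e^{\min(a-a')}$ and $e^{\max(a-a')}$. Hence $\delta=|\alpha-\alpha'|\le\frac12\operatorname{osc}(a-a')$. The left side of (5) is

$$\frac{|\tanh\alpha-\tanh\alpha'|}2=\frac{\sinh\delta}{\cosh(\alpha+\alpha')+\cosh\delta}\le\frac{\sinh\delta}{1+\cosh\delta}=\tanh\frac\delta2.\qquad∎$$

## Appendix B: Supplement for Theorem II.1 (Spectral Norm and Spectral Radius)

Theorem II.1 of [2] is stated for the spectral norm, but its proof treats the symbol $\rho$ as the spectral radius. Under that second reading the statement is false, as noted in [4]. The following example is from [16]. With $s=x+yz$, let

$$f(x,y,z)=\Big(\frac x2+zs^2,\ \frac y2-s^2,\ \frac z2\Big).$$

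The Jacobian is block triangular, with diagonal blocks

$$\frac12I+2s\begin{pmatrix}z&z^2\\-1&-z\end{pmatrix}\qquad\text{and}\qquad\frac12.$$

The matrix multiplying $2s$ squares to zero, so the spectral radius is $1/2$ everywhere. However, the points

$$\Big(\frac{147}{32}\,2^n,\ -\frac{63}{32}\,4^n,\ 2^{-n}\Big),\qquad\text{at which }s=\frac{21}8\,2^n,$$

form an unbounded orbit. Every constraint derived in [2] bounds the Jacobian in one fixed induced norm, so none of them is affected.
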